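# Vehicle Routing with Delivery and Back Haul: A Planar Approximation Scheme for Unit Requirements and a 7/4 Bound for a Single Vehicle

Claude

*Autonomous unpublished manuscript*

This article studies capacitated vehicles that deliver goods from a warehouse and haul other goods back to it. The two kinds of service may be mixed along a route, so feasibility depends on the order of the visits. We prove two worst-case results. First, for customers in the Euclidean plane with unit requirements and an unrestricted number of routes, there is a polynomial-time approximation scheme for arbitrary vehicle capacity. Second, the single-vehicle problem with arbitrary integer requirements can be approximated within $7/4$ in any metric, and within $1+\varepsilon$ in the plane. The best earlier bound known to us for that problem is 2 and dates from 1994. The algorithms are deterministic and respect the capacity exactly. Their running times are polynomials of very high degree.

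## 1. INTRODUCTION

A truck that supplies customers can often collect returns or inbound material on the same trip. Doing so saves travel, but a collection is possible only when earlier deliveries have made room for it. The planner may avoid the difficulty by completing all deliveries first. That rule can nearly double the length of a route, since a district with customers of both kinds must then be crossed twice.

In the vehicle-routing problem with delivery and back haul (VRPDB), no such rule is imposed. We seek routes of minimum total length that serve all customers from one warehouse without ever exceeding the vehicle capacity $q$. Anily [2] gave a lower bound for the planar problem and a regional partitioning heuristic that is asymptotically optimal for random customers and fixed $q$. In that regime, travel between neighboring customers is a vanishing part of the cost, and serving deliveries first is harmless. This leaves open how closely the optimum can be approached on every instance, including those in which the savings come from mixing the two services.

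The question is already open for one vehicle, where it is called the traveling-salesman problem with delivery and back haul (TSPDB). Mosheiov [16] obtained a worst-case ratio of 2.5, and Anily and Mosheiov [3] lowered it to 2. To our knowledge that ratio has not been improved, even in the plane or for unit requirements.

We establish the following for every fixed $\varepsilon>0$.

- (a) The planar VRPDB with unit requirements and an unrestricted number of routes can be solved within a factor $1+\varepsilon$ in polynomial time, with $q$ part of the input (Theorem 2). Requirements that may be split and are polynomially bounded reduce to this case.
- (b) The TSPDB with arbitrary integer requirements can be solved in polynomial time within $1+\varepsilon$ in the plane, and within $1+\alpha/2+\varepsilon$ in any metric (Theorem 3). Here $\alpha\le2$ is the ratio of any polynomial heuristic for the metric traveling-salesman problem (TSP). Christofides' algorithm [7] gives $7/4+\varepsilon$. The algorithm of [15], which has $\alpha<3/2$, gives $7/4$.

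The obstacle peculiar to back hauls is that the usual ways of simplifying a tour reorder its pieces, and reordering destroys feasibility. When there are few routes, we cannot afford an extra vehicle to absorb the damage. We show that the customers can then be divided into clusters of small total diameter, drawn from a family of polynomial size. A vehicle needs to serve each cluster only on its first and last visits. This turns the constraint on the order into a constraint on totals. When there are many routes, a few extra vehicles are affordable, and it suffices to control average loads.

Section 2 fixes the notation and reviews earlier methods. Section 3 develops the cluster heuristic, and Section 4 solves a planar covering problem on which both regimes rely. Section 5 proves (a). Section 6 treats general requirement sizes and proves (b).

## 2. NOTATION, PRELIMINARIES, AND RELATED LITERATURE

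- $N$ = the set of customers, with $n=|N|\ge2$. The warehouse is denoted by $0$.
- $d(u,v)$ = the distance, which is symmetric and obeys the triangle inequality. Customers may share a location. We put $r_v=d(0,v)$.
- $d_v,\ b_v$ = the delivery and back-haul requirements of $v$, both nonnegative integers.
- $w(v)=d_v-b_v$, the *weight* of $v$, and $w(S)=\sum_{v\in S}w(v)$.
- $D=\{v:w(v)\ge0\}$ and $B=\{v:w(v)<0\}$.
- $\mathrm{TSP}(S)$ = the length of a shortest tour through $S$, and $\operatorname{diam}(S)$ = the diameter of $S$.
- $\mathrm{OPT}$ = the optimal value of the problem under discussion.

A *route* is a closed walk from the warehouse. Some of its stops serve customers. The others are idle and can be shortcut at no cost. The vehicle starts with the deliveries of all its customers, and it unloads before loading at each stop. After it has served a set $S$, its load is therefore the initial load minus $w(S)$. The route is *feasible* if the load never exceeds $q$. Deleting customers from a feasible route leaves it feasible.

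Requirements are *unit* if every $(d_v,b_v)$ is $(1,0)$ or $(0,1)$. In the TSPDB one route serves all of $N$, the requirements are written in binary, and $q\ge\max\{\sum d_v,\sum b_v\}$.

We assume that $1/\varepsilon$ is an integer at least 2. In bounds on length, $O(\cdot)$ hides absolute constants, so a ratio $1+O(\varepsilon)$ suffices. As usual, Euclidean lengths are added and compared at unit cost.

The following observation underlies the heuristic of [16].

**LEMMA 1:** A tour through a set $A$ can be started so that every initial segment has weight at least $\min\{0,w(A)\}$.

**PROOF:** Start anywhere, let $P_0=0,P_1,\dots,P_{|A|}$ be the partial sums of the weights, and let $P_j$ be the smallest. Restart after position $j$. Each new partial sum has the form $P_i-P_j\ge0$ or $w(A)+P_i-P_j\ge w(A)$. □

We use two published results as black boxes, in addition to a TSP heuristic.

1. For planar unit requirements within radius $R$ of the warehouse, the polynomial heuristic of [2, Theorems 2 and 4] has length at most $\mathrm{OPT}+O(R\sqrt n)$.
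2. In any metric and for any $k$, one can find in polynomial time a tour through at least $k$ points that is at most twice as long as the shortest such tour [10].

Without back hauls, planar approximation schemes are known for small $q$ [5, 12], for $q=\Omega(n)$ [5], and for $q\le2^{\log^{f(\varepsilon)}n}$ with a small exponent $f(\varepsilon)$ [1]. For arbitrary $q$, the published schemes that we know take quasi-polynomial time [8, 14]; see the account in [18]. The ratio $3/2$ of [11] concerns a single vehicle that is required to deliver first, and it is measured against that restricted optimum. In the $k$-delivery TSP studied in [13] the starting point is free. Lemma 1 would then reduce the TSPDB to the TSP, so the fixed warehouse is essential here.

Several of our tools have precedents. Guessing the arcs that cross lightly used distance cuts goes back to Blum et al. [6]. Recursion on subproblems with a bounded number of terminals, and the principle of Lemma 2 that some round must reveal little new length, are in the spirit of Traub, Vygen, and Zenklusen [17]. Section 4 combines Arora's shifted dissection and portals [4] with the linear grouping used in bin packing [9]. The division into rings in Section 5 adapts an idea of [1].

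## 3. THE CLUSTER HEURISTIC FOR A BOUNDED NUMBER OF ROUTES

In this section the metric is arbitrary, and the number of routes is at most a constant $m$. We assume that either the requirements are unit or $m=1$.

A *ball* is a set $\{v\in N:d(s,v)\le r\}$ with $s\in N$. A subset of $N$ is *$K$-simple* if it is a Boolean combination of at most $K$ balls. For fixed $K$ there are polynomially many such sets. A *hierarchy* is a binary tree of nonempty $K$-simple sets with root $N$, in which each internal set is the disjoint union of its children. Its leaves are called *clusters*.

Fix a solution without idle stops. A *visit* to $U\subseteq N$ is a maximal run of consecutive customers of one route that lie in $U$. An arc is *inside* $U$ if both its ends are in $U$. Let $\ell(U)$ be the total length of these arcs.

**LEMMA 2:** There is a constant $K=K(\varepsilon,m)$ with the following property. Every solution of length $L$ with at most $m$ routes has a hierarchy in which each set receives at most $K$ visits. Moreover, there are numbers $z(U)$ for the clusters, with $\sum_U z(U)\le3\varepsilon L$, such that

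$$
\operatorname{diam}(U)\le2z(U),\qquad \sum_{i=1}^k d(s_i,t_i)\le z(U),\qquad \mathrm{TSP}(\{s_1,\dots,s_k\})\le2z(U). \tag{1}
$$

Here $s_i$ and $t_i$ are the first and last customers of the $i$th of the $k$ visits to $U$.

**PROOF:** We alternate two operations.

*Separating* a set $X$ with $k$ visits. Put $\eta=\varepsilon\ell(X)/k$. Link two visits if they contain customers at distance at most $\eta$, and split $X$ into the resulting connected components. For each component $U$, choose a spanning tree of links and call its length $\lambda(U)$. These lengths sum to at most $\varepsilon\ell(X)$.

On each visit, take the first customer as a center. Take a new center whenever the distance traveled since the last one exceeds $\eta$. There are at most $k+k/\varepsilon$ centers. Their balls of radius $\eta$ cover $X$, and each ball meets only one component. Hence any union of components is the intersection of $X$ with a union of at most $k+k/\varepsilon$ balls, and it has at most $k$ visits. Removing the components one at a time gives a binary tree of such sets.

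*Slicing* a set $U$ with $k$ visits. Put $\eta=\varepsilon\ell(U)/k$. Call $r\ge0$ *thin for $i$* if at most $k/\varepsilon$ arcs inside $U$ have exactly one end in the ball of radius $r$ about $s_i$. Call that ball thin as well. An arc $uv$ is cut by a range of radii of length at most $d(u,v)$, so the radii that are not thin have measure at most $\eta$.

Let $\psi_i(v)$ be the measure of the thin radii in $[0,d(s_i,v))$. Split $U$ into *pieces* on which the vector $(\psi_1,\dots,\psi_k)$ is constant, and order the pieces lexicographically. The thin radii form finitely many left-closed, right-open intervals. Thus, for $v\in U$, each of the sets $\{\psi_i\le\psi_i(v)\}$ and $\{\psi_i<\psi_i(v)\}$ is a thin ball or is empty.

It follows that every piece, and every union of an initial sequence of pieces, is the intersection of $U$ with a Boolean combination of at most $2k$ thin balls. At most $2k+2k^2/\varepsilon$ arcs have exactly one end in such a set, so it has at most $k+k^2/\varepsilon$ visits. Removing the pieces from last to first again gives a binary tree.

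*Choice of the clusters.* Starting from $\{N\}$, perform $1/\varepsilon$ rounds. Each round separates all current sets and then slices all components. The numbers of balls and of visits stay below a constant $K(\varepsilon,m)$.

For a component $U$, let $\kappa(U)$ be the length of the arcs inside $U$ that join different pieces. No arc is counted in two rounds, so in some round $\sum_U\kappa(U)\le\varepsilon L$. Take the components of that round as the clusters, and put

$$z(U)=\kappa(U)+\lambda(U)+\varepsilon\ell(U).$$

Then $\sum z(U)\le3\varepsilon L$.

To prove (1), use the functions $\psi_i$ and the number $\eta$ from the slicing of $U$. The pseudometric $d'(u,v)=\max_i|\psi_i(u)-\psi_i(v)|$ is at most $d$ and vanishes within pieces. The visits and links therefore form a spanning tree of $U$ of $d'$-length at most $\kappa(U)+\lambda(U)$. Also $d(s_i,v)\le d'(s_i,v)+\eta$ for all $i$ and $v$.

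Consequently $d(s_1,v)\le z(U)$ for every $v\in U$, and $\sum_i d(s_i,t_i)\le\kappa(U)+k\eta\le z(U)$. Doubling the tree and shortcutting it to $s_1,\dots,s_k$ gives a tour of $d$-length at most $2\kappa(U)+2\lambda(U)+k\eta\le2z(U)$. □

Suppose that the visits to a cluster $U$ are divided into $j$ groups, with customer sets $A_1,\dots,A_j$. Close each visit by the arc $t_is_i$, and connect the visits of each group by a tour through their first customers. By (1),

$$
\sum_{i=1}^j\mathrm{TSP}(A_i)\le\ell(U)+(2j+1)z(U). \tag{2}
$$

A *plan* for $U$ is a partition $(A'_1,Z'_1,\dots,A'_m,Z'_m)$ of $U$ into possibly empty sets, with a tour through each set. Its length is the total length of these tours. The plan *dominates* a partition $(A_1,Z_1,\dots,A_m,Z_m)$ if, for every $c$:

- $A'_c\cup Z'_c$ and $A_c\cup Z_c$ have the same total delivery and the same total back haul;
- $w(A'_c)\ge w(A_c)$.

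Suppose that each $K$-simple set has been given a *menu*, that is, a list of polynomially many plans. A *cluster solution* consists of a hierarchy and of at most $K$ walks, called *passes*, for each of its sets. The passes are formed as follows.

- A pass of a cluster $U$ begins with an idle stop $s\in U$, makes zero or more closed *detours* from $s$, and moves directly to an idle stop $t\in U$. Together, the detours of $U$ carry out one plan from its menu. Each serves one set of the plan, in the order given by Lemma 1.
- The passes of an internal set are concatenations of the passes of its children, joined by direct arcs. Each pass of a child is used once.
- The root has at most $m$ passes. Joining their ends to the warehouse gives the routes.

The *frame* is what remains when the detours are removed. If its length is $\Phi$, the cluster solution has length at most

$$
\Phi+\sum_U\big(\text{length of the plan of }U+4m\operatorname{diam}(U)\big). \tag{3}
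$$

**LEMMA 3:** Apply Lemma 2 to a feasible solution. The visits to each cluster can be divided into $2m$ groups, giving a partition $(A_1,Z_1,\dots,A_m,Z_m)$, so that the following holds. For any choice of menu plans dominating these partitions, there is a feasible cluster solution that uses the chosen plans and has

$$
\Phi\le L-\sum_U\ell(U)+3\varepsilon L. \tag{4}
$$

**PROOF:** Suppose that vehicle $c$ visits the cluster $U$ a total of $k\ge1$ times. Let $y_j$ be the weight of its first $j$ visits, and let $j^*\in\{0,\dots,k\}$ maximize $y_j$. Put the first $j^*$ visits in $A_c$ and the others in $Z_c$. If the vehicle does not visit $U$, both sets are empty, and so are the corresponding sets of a dominating plan.

Replace each visit by the direct move from its first customer to its last. Serve $A'_c$ by a detour at the start of the vehicle's first pass. Afterward, serve $Z'_c$ by a detour at the start of its last pass. The vehicle's initial load is unchanged. Domination gives $w(A'_c)\ge\max_j y_j\ge0$ and $w(Z'_c)=y_k-w(A'_c)\le0$.

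Let $x$ be the weight that the vehicle has served in $U$ at a given moment.

- Before the first detour $x=0=y_0$, and during it $x\ge0$ by Lemma 1.
- Between the detours $x\ge y_j$ for every $j$.
- During the second detour $x\ge y_k$ by Lemma 1, and after it $x=y_k$.

Service outside $U$ keeps its place in the sequence. Thus every new load is at most some old load, and the solution remains feasible. We may therefore treat the clusters one after another.

The visits to each set of the hierarchy become its passes. The frame consists of the old arcs that are not inside a cluster, together with the direct moves. Now (1) gives (4). □

### The Cluster Heuristic (Unit Requirements)

**Step 1:** Compute a menu for every $K$-simple set.

**Step 2:** Define a state to be a $K$-simple set together with data for at most $K$ passes. The data for a pass are its two ends and the numbers of delivery units and back-haul units on board at each end.

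**Step 3:** Process the sets in order of size, and keep a shortest realization of each state. To realize the set as a cluster, try every plan and every placement of its detours, and check the stated loads and the capacity. To realize it as an internal set, try all pairs of states that partition it and all concatenations whose loads match.

**Step 4:** Consider the states of $N$ with at most $m$ passes, each starting without back-haul units and ending without delivery units. Add the arcs to the warehouse and return the shortest result.

There are polynomially many states, and a concatenation depends only on the states involved. Given the menus, the heuristic therefore finds a shortest feasible cluster solution in polynomial time.

## 4. COVERING POINTS IN THE PLANE BY WALKS

Consider customers in the plane and $C$ *colors*. Color $c$ has an origin $o_c$, a destination $o'_c$, and an integer multiplicity $m_c\ge1$. Each customer has a set of admissible colors and a *label* in $\mathbb Z^2$.

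A *cover* gives every customer an admissible color. For each $c$, it also provides $m_c$ walks from $o_c$ to $o'_c$ that together pass through all customers of color $c$. Its *profile* lists the sum of the labels in each color. No constraint is placed on an individual walk.

**LEMMA 4:** Fix $C$ and $\varepsilon$. Suppose that labels and multiplicities are written in unary, and that all customers, origins, and destinations are within distance $\Delta$ of one another. In polynomial time one can find, for every attainable profile, a cover with that profile of length at most $(1+O(\varepsilon))L+O(\Delta)$. Here $L$ is the least length of such a cover.

**PROOF:** *Dissection.* Let $\nu=n+\sum m_c$. After shortcutting, a cover consists of $\nu$ straight segments. Moving all points to a grid of spacing $\Delta/\nu$ thus changes its length by $O(\Delta)$. (If $\Delta=0$, any grid will do.) Rescale so that the points are integer points of $[0,Q-1]^2$, where $Q=O(\nu)$ is a power of two.

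For $a,b\in\{0,\dots,Q-1\}$, take the square of side $2Q$ with lower left corner $(-a-\frac12,-b-\frac12)$. Quarter it repeatedly down to unit squares. We try all pairs $(a,b)$. Let $h=\log_2(2Q)$ and $p=h/\varepsilon$. Each square receives $4p$ equally spaced *portals* on its boundary, including its corners. Note that $2^{O(p)}$ is polynomial in $\nu$.

Each square $X$ has a connected network $\Gamma(X)$.

- If $X$ is not a unit square, $\Gamma(X)$ consists of the boundaries of its four children, with their portals as vertices.
- If $X$ is a unit square, $\Gamma(X)$ consists of its boundary, subdivided at its portals, and of all straight edges among its center and $4/\varepsilon$ equally spaced *coarse* portals.

In either case there are $O(p+\varepsilon^{-2})$ edges, of which $O(\varepsilon^{-2})$ lie outside a spanning tree. A *local flow* either omits an edge, traverses it once in each direction, or traverses it at most $O(\nu)$ times in one direction. The *divergence* at a vertex is its out-degree minus its in-degree. Given all divergences, the net flow is determined by its values outside a spanning tree. Hence the local flows with prescribed divergences can be listed in polynomial time.

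A *grouped vector* is formed from an integer $0\le F\le\nu$. Divide $F$ units into at most $p$ groups, all but the last of size $\lceil F/p\rceil$, and place each group on one portal. A square has only $\nu\,2^{O(p)}$ grouped vectors.

*The dynamic program.* A state of $X$ records the profile of the customers in $X$ and, for every color:

- two grouped vectors, counting the entries and the exits at each portal;
- a noncrossing partition of the *active* portals, meaning those with an entry or exit;
- a mark on some classes of this partition.

There are $2^{O(p)}$ marked noncrossing partitions, so the number of states is polynomial. For each state we keep the shortest drawing produced by the following rule.

Choose a state for each child. For a unit square, choose instead a coloring of its customers. Only its profile and the set of colors used matter, and the possibilities can be listed by a subset-sum recursion. Then, for every color $c$, choose the two grouped vectors of $X$ and add a local flow to the children's drawings. Two tests must be passed.

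(i) The resulting divergence equals entries minus exits at the portals of $X$. It includes $+m_c$ at $o_c$ and $-m_c$ at $o'_c$ if these lie in $X$, and it is otherwise zero.

(ii) Form an auxiliary graph from the used edges of $\Gamma(X)$. Also join portals that share a class in a child, and join the marked classes of the children to $o_c$. In this graph, every active portal of a child must be connected to $o_c$ or to an active portal of $X$. For a unit square the same is required of the center, if a customer there has color $c$.

The components of the auxiliary graph partition the active portals of $X$. Merge interleaving classes until the partition is noncrossing, and mark each class that contains a portal connected to $o_c$. This determines the state of $X$. The root is required to have no active portal.

*Validity.* Regard the drawing of a color as a set of points that includes its active portals and, when it lies in the square, its origin. Two paths in a square that join interleaving pairs of boundary points must meet. By induction, therefore, each class lies in one component of the drawing, and each marked class lies in the component of $o_c$. Also by induction, each customer of color $c$ is connected to $o_c$ or to an active portal.

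At the root, subdivide the arcs wherever they meet. The component of $o_c$ contains all customers of color $c$, and by (i) it contains $o'_c$. Adding $m_c$ arcs from $o'_c$ to $o_c$ makes it Eulerian. Deleting these arcs from an Euler tour leaves the required walks.

*Length.* Take a shortest cover with the given profile. A segment through a corner of the dissection is regarded as crossing the vertical line first.

Consider a square $X$ of side $s$ and the $F\le\nu$ entries of one color into it. List them in order around the boundary and form consecutive groups of size $\lceil F/p\rceil$. Move each group along the boundary to the portal nearest its first member. A group has at most $F/p$ members besides the first, and the stretches of boundary spanned by the groups total at most $4s$. The total displacement is therefore at most $5sF/p$. Treat the exits in the same way. This gives the grouped vectors of $X$.

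Next we define the local flows. A crossing between two children is routed along their boundaries, from its portal in the first child, by way of the crossing point, to its portal in the second. A crossing of the boundary of $X$ is routed likewise between its portal in $X$ and its portal in the child. In a unit square, route each crossing along the boundary between its portal and the coarse portal nearest the crossing point. Use straight edges in the interior, passing through the center whenever the walk stops there. Finally cancel opposite traversals, retaining one pair on each used edge whose net flow is zero.

Test (i) holds by construction. For test (ii), we claim that a maximal portion of a walk inside $X$ that has both an entry and an exit has these portals in one class. We also claim that if the portion starts at $o_c$, the class of its exit is marked. Both claims hold in unit squares, and they follow for $X$ by tracing the portion through the children. Every portion starts at $o_c$ or at an entry, so tracing it backward also verifies (ii).

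Each displacement is paid at most twice, and each crossing of a unit square costs a further $O(\varepsilon)$. Choose $(a,b)$ uniformly at random. A given half-integer line belongs to the level of side $s\le Q$ with probability $1/s$. The expected number of crossings at that level is thus $O(1/s)$ times the length of the cover. The expected relative increase in length is $O(h/p+\varepsilon)=O(\varepsilon)$, and some pair $(a,b)$ does at least as well. □

**THEOREM 1:** Fix $m$ and $\varepsilon$. Suppose that a planar VRPDB with unit requirements has a feasible solution with at most $m$ routes. Such a solution, of length at most $1+\varepsilon$ times the shortest, can be found in polynomial time.

**PROOF:** To obtain the menu of $U$, apply Lemma 4 with $2m$ colors of multiplicity one, labels $(d_v,b_v)$, and all origins and destinations at one customer of $U$. A plan dominates every partition that has the same profile.

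Apply Lemma 3 to a shortest solution with at most $m$ routes, of length $L$. By (1) and (2), the menu of each cluster contains a dominating plan of length at most $(1+O(\varepsilon))\ell(U)+O(m)z(U)$. By (3) and (4), the cluster heuristic returns length at most $(1+O(m\varepsilon))L$. Rescaling $\varepsilon$ completes the proof. □

## 5. THE APPROXIMATION SCHEME FOR THE VRPDB

In this section the customers lie in the plane and have unit requirements. We first assume that $\rho\le r_v\le1$ for all $v$, where $\rho>0$ is a constant. Choose a constant $\gamma\le\varepsilon/8$ and put

$$\delta=\varepsilon\rho\gamma,\qquad T=\frac{6}{\varepsilon\delta},\qquad g=\lfloor\gamma q\rfloor .$$

We take $\gamma$ so small that

$$
4T^2\exp\!\big(-\varepsilon^2/(100\gamma)\big)\le\varepsilon\rho. \tag{5}
$$

Lay a square grid of spacing $\varepsilon\delta$ through the warehouse. An *itinerary* is a sequence $\pi=(u_0,\dots,u_t)$ of grid points within distance 2 of the warehouse, with $u_0=u_t=0$ and $1\le t\le T$. The number of itineraries is constant.

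The following heuristic is intended for $q\ge1/\gamma$, in which case $g\ge\gamma q/2$. It tries all the choices described and returns the shortest result. There are polynomially many choices.

### The Itinerary Heuristic

**Step 1:** Choose an integer $0\le m_\pi\le n$ for every itinerary. If $m_\pi>0$, create a color $(\pi,i)$ for each $i=1,\dots,t$, with origin $u_{i-1}$, destination $u_i$, and multiplicity $m_\pi$. This color is admissible for the customers within $2\delta$ of $u_{i-1}$. Apply Lemma 4 with labels $(d_v,b_v)$.

**Step 2:** Choose one of the covers whose profile $(D_{\pi,i},B_{\pi,i})$ satisfies, for every $\pi$,

$$
D_{\pi,i}+B_{\pi,i}\le g\,m_\pi\quad(1\le i\le t),\qquad
\sum_{j\le i}B_{\pi,j}+\sum_{j>i}D_{\pi,j}\le q\,m_\pi\quad(0\le i\le t). \tag{6}
$$

Assign each customer to one walk of its color that passes through it.

**Step 3:** While a walk has more than $g$ customers, detach its first $g$ as a loop at its origin. By (6), color $(\pi,i)$ yields at most $m_\pi$ loops. Attach them to distinct walks of that color. Every walk now has at most $2g$ customers.

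**Step 4:** Add empty direct walks until color $(\pi,i)$ has $M_\pi=\lceil(1+\varepsilon)m_\pi\rceil$ walks, and number them modulo $M_\pi$. Choose a shift $\theta_{\pi,i}$ for each color. Vehicle $j$ of itinerary $\pi$ follows walk $j+\theta_{\pi,i}$ of color $(\pi,i)$, for $i=1,\dots,t$ in turn.

**Step 5:** If a vehicle's route is infeasible, serve each of its walks by a separate route. These routes are feasible because $2g\le q$.

**LEMMA 5:** There is a constant $C_0=C_0(\varepsilon,\rho)$ such that, whenever $\rho\le r_v\le1$ for all $v$, a feasible solution of length at most $(1+O(\varepsilon))\mathrm{OPT}+C_0$ can be found in polynomial time.

**PROOF:** A nonempty feasible route has length at least $2\rho$ and at most $2q$ customers. If $q<1/\gamma$, it follows that $\mathrm{OPT}\ge\rho\gamma n$. The error $O(\sqrt n)$ of the heuristic of [2] is then at most $\varepsilon\,\mathrm{OPT}+O(1/(\varepsilon\rho\gamma))$. Assume from now on that $q\ge1/\gamma$.

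Cut each optimal route after every $1/\varepsilon$ units of length, join the cut points to the warehouse, and discard empty routes. The routes lie in the unit disk, so the total length becomes at most $(1+2\varepsilon)\mathrm{OPT}$. We obtain $m\le\mathrm{OPT}/\rho$ feasible routes, each of length between $2\rho$ and $2/\varepsilon$.

Divide a route of length $l$ into legs, ending a leg as soon as it has length $\delta$ or contains $g$ customers. The number of legs is at most

$$l/\delta+4/\gamma+1\le3l/\delta\le T.$$

Move the division points to their nearest grid points. This adds $O(\varepsilon l)$ to the length and gives the route an itinerary. The customers of each leg lie within $2\delta$ of its origin.

Let $m_\pi$ be the number of routes with itinerary $\pi$. The legs form a cover. Summing the leg sizes and the capacity constraints over these routes gives (6). For this choice, Step 2 therefore has a cover of length at most $(1+O(\varepsilon))\mathrm{OPT}+O(1)$.

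Step 3 creates at most $n/g\le4m/\gamma$ loops, each at an extra cost of at most $4\delta$. The total is at most $16\varepsilon\rho m\le16\varepsilon\,\mathrm{OPT}$. Step 4 adds at most $\varepsilon m_\pi+1$ direct walks to each color. Their cost is at most $\varepsilon$ times the length of the cover, plus a constant.

To bound the cost of Step 5, choose the shifts independently and uniformly. A fixed vehicle then receives independent, uniformly distributed walks of its colors. Its load $Y_i$ at $u_i$ is a sum of independent variables in $[0,2\gamma q]$, one for each color. By (6),

$$E[Y_i]\le q/(1+\varepsilon)\le(1-\varepsilon/2)q.$$

On the next walk the load is at most $Y_i+2\gamma q\le Y_i+\varepsilon q/4$. The route can thus be infeasible only if some $Y_i$ with $i<t$ exceeds its mean by $\varepsilon q/4$. The variance of $Y_i$ is at most $2\gamma q^2$. By Bernstein's inequality, the probability of infeasibility is at most $T\exp(-\varepsilon^2/(100\gamma))$.

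Breaking up a route costs at most $4T$, and there are at most $2m$ vehicles. By (5), the expected cost of Step 5 is at most $2\varepsilon\rho m\le2\varepsilon\,\mathrm{OPT}$. Some choice of shifts does at least as well. □

**THEOREM 2:** For every fixed $\varepsilon>0$, the planar VRPDB with unit requirements, arbitrary capacity, and an unrestricted number of routes can be solved within a factor $1+\varepsilon$ in polynomial time.

**PROOF:** Suppose first that $\rho\le r_v\le1$ for all $v$. Run the algorithm of Lemma 5, and also that of Theorem 1 with $m=\lceil C_0/(2\varepsilon\rho)\rceil$. Keep the shorter solution found. If $\mathrm{OPT}\ge C_0/\varepsilon$, the first has ratio $1+O(\varepsilon)$. Otherwise an optimal solution has at most $m$ nonempty routes, and the second has ratio $1+\varepsilon$.

In general, customers located at the warehouse are served at no cost. Divide the rest of the plane into rings $2^{j-1}<r\le2^j$. Group the rings into *bands* of $1/\varepsilon$ consecutive rings. There are $1/\varepsilon$ ways to do this, and we try them all. After scaling, each band is an instance of the kind just treated, with $\rho=2^{-1/\varepsilon}$. We solve the nonempty bands separately.

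For a band $a<r\le b$, define $\varphi(r)=r$ on $[a,b]$ and $\varphi(r)=0$ outside $(a/2,2b)$. Extend $\varphi$ linearly over the two remaining intervals. Move each point of the plane radially from radius $r$ to radius $\varphi(r)$. This continuous map fixes the band and the warehouse. It stretches lengths by at most 2 in the two adjacent rings, and it sends everything else to the warehouse.

The images of the optimal routes visit the band's customers in their original order. They therefore give a feasible solution for the band. Over all groupings, a given ring is adjacent to a band just twice, once on each side. Hence, for some grouping, the optimal values of the bands sum to at most $(1+4\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

## 6. ANALYSIS OF THE TSPDB WITH GENERAL REQUIREMENT SIZES

Now let $m=1$ and put $\sigma=q-\sum_v d_v$. A route is feasible exactly when $\sigma+w(S)\ge0$ for every set $S$ served by an initial part of it. A plan $(A',Z')$ dominates $(A,Z)$ exactly when $w(A')\ge w(A)$. We call $v$ *pending for $S$* if $v\in D\setminus S$ or $v\in B\cap S$. Changing the membership of a pending customer raises $w(S)$ by $|w(v)|$.

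**LEMMA 6:** A menu for $U$ can be computed in polynomial time so that every partition $(A,Z)$ of $U$ is dominated by a plan of length at most

- (a) $(1+O(\varepsilon))(\mathrm{TSP}(A)+\mathrm{TSP}(Z))+O(\operatorname{diam}(U))$ in the plane;
- (b) $\alpha\,\mathrm{TSP}(U)+\mathrm{TSP}(A)+\mathrm{TSP}(Z)+2\operatorname{diam}(U)$ in any metric.

**PROOF:** Suppose first that the weights are polynomially bounded integers. Part (a) follows from Lemma 4 with two colors and labels $(w(v),0)$.

For (b), replace each $v\in U\cap D$ by $w(v)$ copies, and apply the algorithm of [10] for every $k$, taking the empty tour for $k=0$. Let $A'$ consist of the customers visited. For $k=w(A\cap D)$ we get $w(A')\ge w(A)$ and a tour of length at most $2\,\mathrm{TSP}(A)$. Cover $Z'=U\setminus A'$ by shortcutting an $\alpha$-approximate tour of $U$.

Symmetrically, making $|w(v)|$ copies of each $v\in U\cap B$ yields a set $Z'$ with $w(Z')\le w(Z)$ and a tour of length at most $2\,\mathrm{TSP}(Z)$. We then cover $A'=U\setminus Z'$ by shortcutting. The shorter of these two dominating plans has length at most $\alpha\,\mathrm{TSP}(U)+\mathrm{TSP}(A)+\mathrm{TSP}(Z)$.

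Now let the weights be arbitrary. If no customer of $U$ with nonzero weight is pending for $A$, the menu for the weights $\operatorname{sign}w$ suffices. Otherwise let $v\in U$ be pending with $M=|w(v)|$ as large as possible. On $U-v$, define

$$
\hat w(u)=\begin{cases}\lfloor n\,w(u)/M\rfloor, & |w(u)|\le M,\\ 2n^2\operatorname{sign}w(u), & |w(u)|>M.\end{cases}
$$

The menu for $\hat w$ contains a short plan with $\hat w(A')\ge\hat w(A-v)$. No customer with $|w(u)|>M$ is pending for $A$, and the other customers have total absolute $\hat w$-weight at most $n^2$. So $A'$ agrees with $A$ on the customers with $|w(u)|>M$. Rounding loses less than $M/n$ on each of the others, which gives $w(A')\ge w(A-v)-M$.

Insert $v$ into $A'$ if $v\in D$, and into $Z'$ otherwise. This costs at most $2\operatorname{diam}(U)$, and the resulting plan dominates $(A,Z)$. The menu collects the plans for $\operatorname{sign}w$ and for all choices of $v$. □

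The dynamic program of Section 3 can no longer record loads exactly. We let it make errors, but only errors that can be corrected cheaply.

Order the customers along a path of length at most $2\,\mathrm{OPT}$, obtained by doubling a minimum spanning tree. Halve this sequence recursively, and call the resulting intervals, including $N$ itself, *blocks*. Let $\operatorname{len}(I)$ be the length of the subpath of block $I$. Put $h=\lceil\log_2n\rceil$ and $J=\lceil(h/\varepsilon)\ln(1/\varepsilon)\rceil$. Then

$$\sum_I\operatorname{len}(I)\le2h\,\mathrm{OPT}.$$

A set $S$ *splits* $I$ if it contains some but not all of $I$. In that case, let $\mu_S(I)$ be the largest $|w(v)|$ among the customers of $I$ pending for $S$. Put $\mu_S(I)=0$ if there is no such customer or if $I$ is not split. The *tolerance* $\tau(S)$ is the $J$th largest of the numbers $\mu_S(I)$, or zero if there are fewer than $J$ blocks. A route is *almost feasible* if $\sigma+w(S)\ge-\tau(S)$ for every set $S$ served by an initial part of it.

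**LEMMA 7:** An almost feasible route of length $L$ can be converted in polynomial time into a feasible route of length at most $(1+2\varepsilon)L+24\varepsilon\,\mathrm{OPT}$.

**PROOF:** Call an arc *overloaded* if the load on it exceeds $q$. Any route serving $N$ can be made feasible by adding twice the length of its overloaded arcs. Indeed, its first and last arcs are not overloaded. Traverse each maximal run of overloaded arcs forward, backward, and forward again. Serve the run's customers in $D$ on the first traversal and those in $B$ on the third, including the customers at its ends. The load falls and then rises, and it is at most $q$ before and after the run.

Remove the idle stops from the given route, and select each block independently with probability $\varepsilon/h$. The maximal selected blocks are disjoint. For each such block $I$, serve $I\cap D$ by a closed detour at the first stop of the route in $I$, and serve $I\cap B$ by a closed detour at the last. The original stops in $I$ become idle. The two detours together have length at most $4\operatorname{len}(I)$.

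Consider an original arc, and let $S$ be the set formerly served before it. Within a maximal selected block that $S$ splits, the served set becomes $I\cap D$. Elsewhere it is unchanged. The load on the arc therefore falls by the total absolute weight of the pending customers in these split blocks.

If the arc was overloaded, then $\tau(S)>0$, and we can fix $J$ blocks with $\mu_S(I)\ge\tau(S)$. If one of them is selected, the maximal selected block containing it is also split, and the overload disappears. Call the arc *missed* if none of the $J$ blocks is selected. This has probability $(1-\varepsilon/h)^J\le\varepsilon$.

Now apply the construction of the first paragraph. The final length is at most

$$L+2(\text{length of the missed arcs})+12\sum_{I\text{ selected}}\operatorname{len}(I).$$

The expectation of this quantity is at most $(1+2\varepsilon)L+24\varepsilon\,\mathrm{OPT}$. Its conditional expectations are explicit sums, so the selections can be fixed one at a time without increasing it. □

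**LEMMA 8:** There is a family of cluster solutions that contains all feasible ones and only almost feasible ones, over which one can optimize in polynomial time. The objective may be the length, or any nonnegative multiple of $\Phi$ plus given charges for the clusters.

**PROOF:** *A short list of numbers.* Fix $S\subseteq N$, and call $v$ *heavy* if $|w(v)|>\tau(S)$. We first show that $\tau(S)$ and the set $H$ of heavy members of $S$ range over a list of polynomial size.

Fewer than $J$ blocks have $\mu_S(I)>\tau(S)$. These blocks are not singletons, and the parent of such a block is another such block. Halving exactly these blocks partitions $N$ into at most $J$ blocks. The partition is described by a binary tree, so there are at most $4^J$ possibilities.

Each block of the partition is contained in $S$, is disjoint from $S$, or has no heavy pending customer. In the last case, its heavy members of $S$ are exactly its heavy members of $D$. Since $\tau(S)$ has at most $n+1$ possible values, we can list at most $(n+1)12^J$ pairs $(\tau,H)$ that include all those that occur. This number is polynomial.

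Define $w_S$ by leaving the heavy weights unchanged and rounding the others up to multiples of $\tau(S)/n$. If $\tau(S)=0$, let $w_S=w$. Then $w\le w_S$ and $w_S(S)\le w(S)+\tau(S)$.

Let $\Lambda$ consist of all numbers $w(H\cap U)+j\tau/n$, where $(\tau,H)$ is on the list, $U$ is $K$-simple, and $j$ is an integer with $|j|\le n^2$. The set $\Lambda$ has polynomial size. Complements of $K$-simple sets are $K$-simple, so

$$
w_S(S\cap U)\in\Lambda\quad\text{and}\quad w_S(S\setminus U)\in\Lambda\qquad\text{for all }S\text{ and all }K\text{-simple }U. \tag{7}
$$

Write $\langle x\rangle$ for the least element of $\Lambda$ that is at least $x$, or $+\infty$ if there is none.

*The dynamic program.* A state consists of a $K$-simple set $U$, the ends of its $k\le K$ passes in order of time, and numbers $a_1,\dots,a_k,x_0,\dots,x_k\in\Lambda$. Here $a_i$ estimates the weight served outside $U$ before pass $i$. The number $x_j$ estimates the weight served in the first $j$ passes. We proceed as in Section 3, with the following tests in place of the tests on loads.

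For a cluster we require:

- (C1) $\sigma+a_i+w(X)\ge0$ at every moment of pass $i$, where $X$ is the part of $U$ served so far.
- (C2) $x_j\le\langle\text{weight served in the first }j\text{ passes}\rangle$ for every $j$.

For $U=U'\cup U''$, concatenations must preserve the order of each child's passes, and we require:

- (C3) $x_j\le\langle x'_{j'}+x''_{j''}\rangle$ if the first $j$ passes of $U$ consist of $j'$ passes of $U'$ and $j''$ passes of $U''$.
- (C4) $a'_{i'}\le\langle a_i+x''_{j''}\rangle$ if pass $i'$ of $U'$ lies in pass $i$ of $U$ and is preceded by exactly $j''$ passes of $U''$. The same is required with the children exchanged.

The root has one pass, with $a_1=0$. There are polynomially many states and transitions, and the objectives in the statement are additive over them.

Every feasible cluster solution passes the tests. To see this, take each estimate to be $\langle y\rangle$, where $y$ is the true value. These estimates are finite by (7), and the tests follow because $\langle\cdot\rangle$ is monotone and $\langle y\rangle\ge y$.

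Conversely, take a solution that passes the tests. Fix a moment in a pass of some cluster $U_0$, and let $S$ be the set served so far. A set $U$ of the hierarchy that is disjoint from $U_0$ has completed some number $j$ of passes and has no pass in progress. Induction upward, using (C2), (C3), and (7), gives $x_j\le w_S(S\cap U)$.

A set $U$ containing $U_0$ is in the course of some pass $i$. Induction downward, using (C4) and (7), gives $a_i\le w_S(S\setminus U)$. Finally, (C1) at $U_0$ yields

$$0\le\sigma+a_i+w(S\cap U_0)\le\sigma+w_S(S)\le\sigma+w(S)+\tau(S).$$

All service takes place in passes of clusters, so the route is almost feasible. □

**THEOREM 3:** Consider the TSPDB with arbitrary integer requirements, and fix $\varepsilon>0$.

- (a) In the plane, a feasible route of length at most $(1+\varepsilon)\mathrm{OPT}$ can be found in polynomial time.
- (b) In any metric, given a polynomial TSP heuristic with ratio $\alpha\le2$, a feasible route of length at most $(1+\alpha/2+\varepsilon)\mathrm{OPT}$ can be found in polynomial time.

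**PROOF:** Apply Lemmas 2 and 3 to an optimal route. Let $L_{\rm in}=\sum_U\ell(U)$, summed over its clusters, and let $L_{\rm out}=\mathrm{OPT}-L_{\rm in}$. With the menus of Lemma 6 we obtain a feasible cluster solution whose frame has length at most $L_{\rm out}+3\varepsilon\,\mathrm{OPT}$. We use it for comparison.

(a) By (1)–(3) and Lemma 6(a), the comparison solution has length at most $(1+O(\varepsilon))\mathrm{OPT}$. Minimize the length by Lemma 8, and correct the result by Lemma 7.

(b) We construct two routes. The first is found as in (a), with the menus of Lemma 6(b). By (1) and (2), the comparison plan for $U$ has length at most $(\alpha+1)\ell(U)+O(z(U))$. The first route therefore has length

$$V_1\le L_{\rm out}+(\alpha+1)L_{\rm in}+O(\varepsilon)\mathrm{OPT}.$$

For the second route, compute an $\alpha$-approximate tour of each $K$-simple set $U$, and let $F(U)$ be its length. Use Lemma 8 to find a cluster solution that minimizes

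$$
2\Phi+\sum_U\big(F(U)+2\operatorname{diam}(U)\big). \tag{8}
$$

Discard its detours and travel its frame twice. On the first round, serve each cluster with $w(U)\ge0$ completely, by one detour along its tour, started as in Lemma 1. On the second round, serve the other clusters in the same way.

Throughout the first round the weight served is at least 0. In the second round, the weight served during a detour is at least its value at the end of that detour, which is at least $w(N)$. Since $\sigma\ge0$ and $\sigma+w(N)\ge0$, the route is feasible. Its length is at most (8). Evaluating (8) on the comparison solution gives

$$V_2\le2L_{\rm out}+\alpha L_{\rm in}+O(\varepsilon)\mathrm{OPT}.$$

Consequently

$$\min\{V_1,V_2\}\le\Big(1-\frac\alpha2\Big)V_1+\frac\alpha2\,V_2\le\Big(1+\frac\alpha2+O(\varepsilon)\Big)\mathrm{OPT}.$$

Rescaling $\varepsilon$ completes the proof. □

**REMARK:** Theorem 2 does not cover split requirements written in binary, which we leave open. It cannot extend to unsplit requirements unless $P=NP$, because that problem contains bin packing. We do not know whether the metric TSPDB admits the ratio $\alpha+\varepsilon$.
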